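# The Price of Magnitude Invariance in Filtered Spectral Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Filtered Spectral Projection Algorithm (FSPA) of Hossain and Bhattacharjee projects a warm start onto the dominant eigenspace of a block-encoded operator by postselected power iteration. It is magnitude invariant: it needs no knowledge of the top eigenvalue $\lambda_1$. We ask what this property costs. For one copy of the warm start in high dimension, the answer is exact. No magnitude-invariant quantum protocol can save even one of FSPA's oracle calls, however small a success probability it accepts. FSPA's exponentially small success probability is also unavoidable. If $\lambda_1$ is known to lie in $[a,b]$, the optimal number of calls is asymptotically the fraction $\frac2\pi\arccos\sqrt{a/b}$ of FSPA's, and we give a filter that attains it. For $n$ copies of a warm start of overlap $\alpha$ and target error $\epsilon$, we find a sharp threshold at $(1-\alpha)^n=\epsilon$. With fewer copies the success probability is exponentially small in the inverse gap, and with more it can be one. Finally, a speed-up over FSPA by a factor $s$ requires about $s$ times the threshold number of copies, up to a logarithm.

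## 1. Introduction

Principal component analysis describes a positive operator through its leading eigenspaces. Quantum principal component analysis (qPCA) does this for an operator $\rho$ that is available only through a quantum interface [1]. Hossain and Bhattacharjee [2] argue that the useful primitive is often projection of a given warm start onto the dominant eigenspace, with no eigenvalue estimated. Their algorithm, FSPA, repeatedly applies $\rho$ and renormalizes by postselection. Its distinguishing feature is *magnitude invariance*: it produces the same states for $\rho$ and for $c\rho$.

FSPA has two visible costs. Let $r$ be the spectral ratio and $\gamma=1-r$ the relative gap. First, FSPA makes order $1/\gamma$ calls, whereas a Chebyshev filter tuned to a known $\lambda_1$ makes order $1/\sqrt\gamma$. Proposition 5 of Ref. [2] asserts that FSPA is optimal, but its proof considers only the update $|\phi\rangle\mapsto\rho|\phi\rangle$, and the Chebyshev filter shows that some further hypothesis is needed. Second, $k$ consecutive postselections succeed with probability at most $\lambda_1^{2k}$, which is exponentially small in $1/\gamma$. Ref. [2] does not count this cost.

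Our question is whether *these costs belong to FSPA or to magnitude invariance itself*. A general protocol can probe $\rho$ on states of its own choosing, form an estimate of $\lambda_1$, and postselect on arbitrarily rare events. Such postselection makes Majority exponentially cheaper [3,4], so one might expect it to remove at least the first cost.

We show that both costs are forced, down to their constants. **(i)** With one copy of the warm start, every protocol that makes $o(\sqrt d)$ calls in dimension $d$ has a success probability that decays with $\lambda_1$ at FSPA's rate (Theorem 1). **(ii)** In high dimension, FSPA is optimal call for call among magnitude-invariant protocols (Theorem 2). **(iii)** Partial knowledge of $\lambda_1$ lowers the number of calls according to an arcsine law, and the Chebyshev filter is then no longer optimal (Theorem 3). **(iv)** Additional copies of the warm start remove the exponential loss at a sharp threshold (Theorem 4). **(v)** Beyond that threshold, they reduce the number of calls at most linearly, up to a logarithm (Theorem 5).

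## 2. Related Work

*Ground-state preparation.*—Lin and Tong [5] gave near-optimal algorithms for the case in which a circuit for the warm start is available. Tight query bounds were obtained recently [6–8]. Closest to our setting, Mande and de Wolf [9] showed that $o(1/\alpha)$ copies of a warm start do not help to estimate the top eigenphase: precision $\delta$ still costs $\Omega(\sqrt d/\delta)$ calls. These bounds are stated for constant success probability. We treat every positive success probability, determine its optimal decay for one copy, and locate the copy threshold exactly. Our bounds cover $o(\sqrt d)$ calls, a narrower range than that of Ref. [9].

*Probabilistic filters.*—Exponentially small success probabilities have been observed for particular imaginary-time schemes [10]. Bounds for all protocols are known in the analogous problem of noiseless optical amplification [11].

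*Postselection and polynomials.*—We use the polynomial method [12], which links postselected algorithms to rational functions [3,4]. Proposition 2 below is the sensitivity argument of Nisan and Szegedy [13]. Our main step repeatedly plants a new leading coordinate and forces a polynomial to grow. That idea is adapted from Beigel's lower bound for ODD-MAX-BIT [14].

*Classical acceleration.*—Chebyshev filtering is classical [15], as is the potential theory that we use [16,17]. The representation of weighted equilibrium measures as mixtures of unweighted ones, on which our filter is modelled, is developed by Buyarov and Rakhmanov [18].

## 3. Magnitude-Invariant Spectral Projection

*Block-encoding framework.*—Let $0\preceq\rho\preceq I$ act on $\mathbb C^d$, with $d\ge2$. As in Algorithm 1 of Ref. [2], the trace is unconstrained. A block-encoding of $\rho$ is a unitary $U$ on $\mathbb C^2\otimes\mathbb C^d$ with
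$$(\langle0|\otimes I)\,U\,(|0\rangle\otimes I)=\rho .$$

An *$(n,T)$-protocol* receives $n$ copies of an unknown warm start $|\phi_0\rangle$. It makes at most $T$ calls to $U$ or $U^\dagger$, possibly controlled. It then either declares failure or outputs a state on $\mathbb C^d$. Workspace, other gates and intermediate measurements are free.

*Problem setting.*—Fix $\alpha,r\in(0,1)$ and $0<\epsilon\le\frac12$, with $\alpha<1-\epsilon$. Let $\mathcal I\subseteq(0,1]$ be an interval, and let $P$ project onto the eigenspace of the top eigenvalue $\lambda_1$. The pair $(\rho,|\phi_0\rangle)$ is *admissible* if:

- $\lambda_1\in\mathcal I$;
- every eigenvalue different from $\lambda_1$ is at most $r\lambda_1$;
- $\|P|\phi_0\rangle\|^2\ge\alpha$.

A protocol is *valid on $\mathcal I$* if, for every admissible pair and every block-encoding, it succeeds with positive probability and its conditional output $\sigma$ satisfies $\operatorname{tr}(P\sigma)\ge1-\epsilon$. Validity on $(0,1]$ is all that we require of a magnitude-invariant protocol.

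Let $T^*(\mathcal I)$ be the least $T$ for which valid $(1,T)$-protocols exist in every dimension. With natural logarithms, put
$$
\Gamma=\frac{(1-\alpha)(1-\epsilon)}{\alpha\epsilon}>1,\qquad k_*=\frac{\log\Gamma}{2\log(1/r)} .
$$

Applying a polynomial filter $p(\rho)$ and normalizing is valid on $\mathcal I$ whenever
$$
p(\lambda)\ne0\quad\text{and}\quad|p(\lambda)|^2\ge\Gamma\,|p(x)|^2\qquad(\lambda\in\mathcal I,\ 0\le x\le r\lambda).\tag{1}
$$
Indeed, the odds of the dominant eigenspace then rise to at least $\Gamma\alpha/(1-\alpha)=(1-\epsilon)/\epsilon$.

FSPA stopped after $k$ calls is the filter $x^k$. It is therefore valid on $(0,1]$ for $k=\lceil k_*\rceil$. Its success probability is $\|\rho^k|\phi_0\rangle\|^2$, whose worst case at a given $\lambda_1$ is $\alpha\lambda_1^{2k}$.

*Structural properties.*—Fix a protocol and any orthonormal basis $|1\rangle,\dots,|d\rangle$. For $\lambda\in[0,1]^d$ and a probability vector $w$, run the protocol with
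$$
U=\sum_j\begin{pmatrix}\lambda_j&z_j\sqrt{1-\lambda_j^2}\\ z_j\sqrt{1-\lambda_j^2}&-\lambda_j\end{pmatrix}\otimes|j\rangle\langle j|,
\qquad
|\phi_0\rangle=\sum_je^{i\chi_j}\sqrt{w_j}\,|j\rangle .\tag{2}
$$
The signs $z_j=\pm1$ and the phases $\chi_j$ are independent and uniform. The entries of the vector $\lambda$ are not ordered.

Let $\Lambda(\lambda,w)$ be the averaged, unnormalized output on success, and let $A(\lambda,w)=\operatorname{tr}\Lambda(\lambda,w)$. For a set $S$ of coordinates, write $\Pi_S=\sum_{j\in S}|j\rangle\langle j|$. Write $\delta_i$ for the probability vector concentrated at $i$.

**Proposition 1 (Polynomial Structure).**

1. *The entries of $\Lambda(\lambda,w)$ are polynomials in $\lambda$ of total degree at most $2T$.*
2. *If $w'\ge cw$ coordinatewise, with $c\ge0$, then $\Lambda(\lambda,w')\succeq c^n\Lambda(\lambda,w)$. If $n=1$, then $\Lambda$ is linear in $w$.*
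3. *If the protocol is valid and $(\lambda,w)$ gives an admissible pair with top coordinates $S$, then $A(\lambda,w)>0$ and $\operatorname{tr}[(I-\Pi_S)\Lambda(\lambda,w)]\le\epsilon A(\lambda,w)$.*

*Proof.* Defer all measurements. Each final amplitude is a polynomial of degree at most $T$ in the variables $\lambda_j$ and $z_j\sqrt{1-\lambda_j^2}$, so each output entry has degree at most $2T$. Averaging over $z_j$ removes the odd powers of the square root. This proves (1).

Averaging $|\phi_0\rangle\langle\phi_0|^{\otimes n}$ over the phases gives $\sum_m w_1^{m_1}\cdots w_d^{m_d}|v_m\rangle\langle v_m|$. Here $|v_m\rangle$ is the sum of the basis strings with occupation numbers $m$. Thus $\Lambda$ is homogeneous of degree $n$ in $w$, with positive semidefinite coefficients. This proves (2).

The inequalities in (3) hold for each choice of signs and phases, so they survive averaging. $\square$

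**Proposition 2 (Small Influence).** *Let $f(S)$, for $S\subseteq\{1,\dots,d\}$, be a real polynomial of degree at most $D$ in the indicator vector of $S$. Suppose its values lie in an interval of length $H$. Then*
$$\Big|\sum_i\big(f(\{i\})-f(\emptyset)\big)\Big|\le D^2H .$$
*If $S$ contains each coordinate independently with probability $\beta$, then $|\mathbb E f(S)-f(\emptyset)|\le\beta D^2H$.*

*Proof.* The function $G(\beta)=\mathbb Ef(S)$ is a polynomial of degree at most $D$ that maps $[0,1]$ into an interval of length $H$. Markov's inequality [19] gives $|G'|\le D^2H$ on $[0,1]$. The sum in the statement is $G'(0)$, and $G(0)=f(\emptyset)$. $\square$

The quantity that we track is the largest success probability at magnitude $t$:
$$
M(t)=\max\{A(\lambda,w):\lambda\in[0,t]^d,\ w\text{ a probability vector}\}.
$$
The maximum includes inadmissible inputs. The function $M$ is continuous, nondecreasing and at most $1$. For a valid protocol it is positive on $\mathcal I$.

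If $(\lambda,w)$ attains $M(b)$, then $F_b(x)=A(x\lambda/b,w)$ is a polynomial satisfying
$$
\deg F_b\le2T,\qquad F_b(b)=M(b),\qquad0\le F_b(x)\le M(x)\quad(0\le x\le b).\tag{3}
$$

Set $\Gamma_1=\Gamma$ and $\Gamma_n=(1-\alpha)^n/\epsilon$ for $n\ge2$, and define
$$
q=\frac1{\Gamma_n}+\frac{2(2T+1)^2}{d}.
$$

**Proposition 3 (Planting Inequality).** *If an $(n,T)$-protocol is valid on $\mathcal I$, then $M(rh)\le q\,M(h)$ for every $h\in\mathcal I$.*

*Proof.* Let $(\lambda,w)$ attain $M(rh)$. Let $\lambda^S$ be $\lambda$ with the coordinates in $S$ replaced by $h$. Put $\theta=\epsilon$ if $n=1$ and $\theta=0$ otherwise, and define
$$
f(S)=\operatorname{tr}\big[((1-\theta)I-\Pi_S)\,\Lambda(\lambda^S,w)\big].
$$
This has degree at most $2T+1$ in the indicator vector of $S$, and its values lie in $[-\theta M(h),(1-\theta)M(h)]$. Also $f(\emptyset)=(1-\theta)M(rh)$. By Proposition 2, some coordinate $i$ satisfies
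$$
f(\{i\})\ge(1-\theta)M(rh)-\frac{(2T+1)^2}{d}M(h).\tag{4}
$$

Now put $w'=(1-\alpha)w+\alpha\delta_i$. The pair $(\lambda^{\{i\}},w')$ is admissible, with simple top eigenvalue $h$ at coordinate $i$.

For $n\ge2$, parts (2) and (3) of Proposition 1 give $(1-\alpha)^nf(\{i\})\le\epsilon M(h)$.

For $n=1$, let $B=(1-\epsilon)I-|i\rangle\langle i|$, so that $B\succeq-\epsilon I$. Part (3) says that $\operatorname{tr}[B\Lambda(\lambda^{\{i\}},w')]\le0$. By linearity in $w$,
$$
(1-\alpha)f(\{i\})\le-\alpha\operatorname{tr}[B\Lambda(\lambda^{\{i\}},\delta_i)]\le\alpha\epsilon M(h).
$$

In both cases $f(\{i\})\le(1-\theta)M(h)/\Gamma_n$. Combine this with (4) and divide by $1-\theta\ge\frac12$. $\square$

Informally, a protocol barely notices one planted eigenvalue unless the warm start points to it. It can therefore suppress the old components only by accepting less often at the lower magnitude. Iterating this step gives our first main result.

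**Theorem 1 (Success Probability).** *Let an $(n,T)$-protocol be valid on an interval $\mathcal I$ containing $1$. Take any $\rho$ with top eigenvalue $\lambda_1\in\mathcal I$, and any warm start. Its success probability, averaged over the signs and phases in (2) in an eigenbasis of $\rho$, is at most*
$$
q^{\,j},\qquad j=\left\lfloor\frac{\log(1/\lambda_1)}{\log(1/r)}\right\rfloor .
$$

*Proof.* Apply Proposition 3 at $h=\lambda_1r^{-1},\dots,\lambda_1r^{-j}$, all of which lie in $\mathcal I$. This gives $M(\lambda_1)\le q^jM(\lambda_1r^{-j})\le q^j$. $\square$

*Remark.* For $n=1$ and $T=o(\sqrt d)$, the bound tends to $\Gamma^{-j}\le\Gamma\lambda_1^{2k_*}$, which is FSPA's rate of decay. Since $d$ is exponential in the number of qubits, this covers every protocol with polynomially many calls. Some restriction on $T$ is necessary, because $\widetilde O(\sqrt d/(\lambda_1\gamma))$ calls find the dominant eigenspace without any warm start [5,9].

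*Optimality.*—For one copy, both costs are determined exactly.

**Theorem 2 (Exact Optimality of FSPA).** *Let a $(1,T)$-protocol be valid on $(0,1]$.*

1. *We have $r^{2T}\le q$. Consequently*
$$T^*\big((0,1]\big)=\lceil k_*\rceil .$$
2. *If $q<1$, then for every integer $j\ge0$ there are an admissible pair with top eigenvalue $r^j$ and a block-encoding on which the success probability is at most*
$$\Big(\alpha+\frac{4T^2}{d-1}\Big)q^{\,j}.$$

*Proof.* (1) The polynomial $F_1$ in (3) is nonzero and is nonnegative on $[0,1]$. Hence $F_1(x)\sim cx^m$ as $x\downarrow0$, for some $c>0$ and $m\le2T$. Proposition 3 gives $F_1(r^j)\le M(r^j)\le q^j$ for all $j$. Taking $j$th roots and letting $j\to\infty$ yields $r^m\le q$, and so $r^{2T}\le q$.

If $T<k_*$, then $r^{2T}>1/\Gamma$, so this inequality fails for all large $d$. FSPA attains $T=\lceil k_*\rceil$.

(2) Put $h=r^j$. Since $M(0)\le M(r^l)\le q^l$ for every $l$, we have $M(0)=0$. Apply Proposition 2 to $f(S)=A(h\mathbf 1_S,\delta_1)$, which is nonnegative and vanishes at $S=\emptyset$. Some $i\ne1$ has
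$$f(\{i\})\le\frac{4T^2}{d-1}M(h).$$
Take $\rho=h|i\rangle\langle i|$ and $w=\alpha\delta_i+(1-\alpha)\delta_1$. By linearity, the averaged success probability is at most $\alpha M(h)+f(\{i\})$, and $M(h)\le q^j$. Some choice of signs and phases does no better than the average. $\square$

*Remark.* At $\lambda_1=r^j$, the bound in (2) tends to $\alpha\lambda_1^{2k_*}$ when $T=o(\sqrt d)$. If $k_*$ is an integer, this equals FSPA's worst-case success probability. Otherwise FSPA is within a factor $\lambda_1^2$ of it. One algorithm thus optimizes both resources.

*Remark.* The exact constant depends on validity for every block-encoding. If $U$ were promised to have all $z_j=+1$ in (2), one call would apply $I-\sqrt{I-\rho^2}$ by a linear combination of unitaries. That filter has spectral ratio at most $r^2$, which halves the count.

## 4. Interval Spectral Projection

Magnitude invariance assumes nothing about $\lambda_1$. We now suppose that $\lambda_1\in[a,b]$, with $0<a<b\le1$. The optimal filter imitates $x^{k_*}$ on $[a,b]$ using fewer than $k_*$ linear factors.

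> **Algorithm 1: Interval-FSPA**
>
> **Require:** a block-encoding of $\rho$; a warm start; endpoints $0<a'<a$ and $b'>b$; a shift $\eta>0$; a number of calls $T$.
>
> 1. Set $m=\frac2\pi\arccos\sqrt{a'/b'}$ and $\tau(v)=a'\sec^2(\pi v/2)$.
> 2. Let $\nu$ be the mixture of the arcsine laws on $[0,\tau(v)]$, with $v$ uniform on $[0,m]$. Let $y_l$ be its $\frac{l-1/2}{T}$-quantile.
> 3. For $l=1,\dots,T$, apply $\rho-(y_l-i\eta)I$ and renormalize.
> 4. **Return** the resulting state.

Each factor is applied with one controlled call, by a linear combination of unitaries and postselection [20].

**Theorem 3 (Arcsine Law).** *Every $(n,T)$-protocol that is valid on $[a,b]$ satisfies*
$$
T\ \ge\ \frac{\log(1/q)}{2\pi}\sum_{j=1}^{J}\sqrt{\frac{r^j}{1-r^j}},\qquad J=1+\left\lfloor\frac{\log(b/a)}{\log(1/r)}\right\rfloor .\tag{5}
$$
*For fixed $a,b,\alpha,\epsilon$,*
$$
\lim_{r\to1}\frac{T^*([a,b])}{k_*}=\frac2\pi\arccos\sqrt{\frac ab},
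$$
*and Interval-FSPA comes arbitrarily close to this limit.*

*Proof.* Let $g_\tau$ be the Green function of the complement of $[0,\tau]$, with pole at infinity. We use the following standard facts [16]. The function $g_\tau$ is continuous on $\mathbb C$ and vanishes on $[0,\tau]$. Up to an additive constant, it equals $\int\log|z-y|$ taken against the arcsine law on $[0,\tau]$. For $x>\tau$,
$$g_\tau(x)=\int_\tau^x\frac{d\xi}{\sqrt{\xi(\xi-\tau)}} .$$

*Lower bound.* We may assume $q<1$. Let $F=F_b/M(b)$. Proposition 3 and (3) give $F(b)=1$ and $0\le F\le q^j$ on $[0,br^j]$ for $0\le j\le J$. Hence, on $[0,b]$,
$$
\log F(x)\le-\log(1/q)\sum_{j=1}^J\mathbf 1[x\le br^j].
$$
The function $\log|F|-2Tg_b$ is subharmonic off $[0,b]$, including at infinity. For $\zeta>b$, it follows that
$$
\log|F(\zeta)|\le2Tg_b(\zeta)-\log(1/q)\sum_{j=1}^J\omega_\zeta([0,br^j]),\tag{6}
$$
where the harmonic measure $\omega_\zeta$ has density
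$$\frac{\sqrt{\zeta(\zeta-b)}}{\pi(\zeta-x)\sqrt{x(b-x)}}\qquad(0<x<b).$$

Put $\zeta=b(1+\kappa^2)$ and let $\kappa\downarrow0$. Then $\log|F(\zeta)|=O(\kappa^2)$ and $g_b(\zeta)\sim2\kappa$. For fixed $0<v<1$,
$$
\omega_\zeta([0,bv])\sim\frac\kappa\pi\int_0^v\frac{dx}{\sqrt x\,(1-x)^{3/2}}=\frac{2\kappa}\pi\sqrt{\frac v{1-v}} .
$$
Dividing (6) by $\kappa$ and passing to the limit proves (5).

For $n=1$, let $d\to\infty$, so that $q\to1/\Gamma$. The sum in (5), multiplied by $\log(1/r)$, is a Riemann sum of a monotone integrable function. As $r\to1$, it tends to
$$
\int_0^{\log(b/a)}\frac{dx}{\sqrt{e^x-1}}=2\arccos\sqrt{a/b}.
$$
This gives the lower bound on the limit.

*Upper bound.* Define
$$u(z)=\int_0^mg_{\tau(v)}(z)\,dv=m\int\log|z-y|\,d\nu(y)+\text{const}.$$
This function is continuous and vanishes on $[0,a']$. We have $dv=\sqrt{a'}\,d\tau/(\pi\tau\sqrt{\tau-a'})$. For $a'\le x\le b'$, Fubini's theorem therefore gives
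$$
u(x)=\int_{a'}^x\frac{d\xi}{\sqrt\xi}\int_{a'}^\xi\frac{\sqrt{a'}\,d\tau}{\pi\tau\sqrt{(\tau-a')(\xi-\tau)}}=\int_{a'}^x\frac{d\xi}\xi=\log\frac x{a'} .
$$

Thus $u(z)-\log|z/a'|$ is harmonic in the upper half-plane and vanishes continuously on $(a',b')$. By reflection, it extends harmonically across that interval. As $\eta\downarrow0$, we obtain $u(x+i\eta)\to u(x)$ uniformly on $[0,b]$. We also obtain $x\,\partial_xu(x+i\eta)\to1$ uniformly on compact subsets of $(a',b')$.

Fix $a'<a_1<a_2<a$ and $0<\kappa<1$. Let
$$p(x)=\prod_{l=1}^T(x+i\eta-y_l),\qquad V=\frac mT\log|p| .$$
For fixed $\eta>0$, the kernel $\log|x+i\eta-y|$ is smooth. Hence $V$ converges in $C^1[0,b]$ to $u(x+i\eta)$ plus a constant as $T\to\infty$. Since $\max_{[0,a_1]}u<u(a_2)$, we can fix a small $\eta$ such that, for all large $T$,
$$
xV'(x)\ge1-\kappa\ \text{ on }[a_1,b],\qquad V(x)\le V(a_2)\ \text{ on }[0,a_1].
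$$

Suppose $r\ge a_2/a$, $\lambda\in[a,b]$ and $0\le x\le r\lambda$. Then
$$V(x)\le V(r\lambda)\le V(\lambda)-(1-\kappa)\log(1/r).$$
So (1) holds with $T=\lceil mk_*/(1-\kappa)\rceil$, which is large when $r$ is close to $1$. Finally let $\kappa\downarrow0$, $a'\uparrow a$ and $b'\downarrow b$. $\square$

*Remark.* The limit is the mass that the arcsine law on $[0,b]$ gives to $[a,b]$. The Chebyshev filter for $[0,ra]$ is weakest at $\lambda_1=b$, where $b\,g_a'(b)=(1-a/b)^{-1/2}$. It therefore needs the larger fraction $\sqrt{1-a/b}$ of FSPA's calls.

## 5. Multi-Copy Spectral Projection

Several copies of the warm start can be compared with one another. We first find how many are needed to remove the exponential loss.

**Theorem 4 (Sharp Copy Threshold).** *Let $\mathcal I=[a,1]$ with $0<a<1$, and let $\gamma=1-r$.*

1. *If $(1-\alpha)^n<\epsilon$, some valid protocol never fails and makes $\widetilde O(n/(a\gamma))$ calls, independently of $d$. The notation hides logarithms of $n$, of $1/(a\gamma)$, and of $1/(\epsilon-(1-\alpha)^n)$.*
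2. *If $(1-\alpha)^n>\epsilon$, every valid protocol with $T=o(\sqrt d)$ calls has, at top eigenvalue $\lambda_1\in\mathcal I$, worst-case success probability at most*
$$
\left(\frac{\epsilon}{(1-\alpha)^n}+o(1)\right)^{\lfloor\log(1/\lambda_1)/\log(1/r)\rfloor}\qquad(d\to\infty).
$$

*Proof.* Part (2) follows from Theorem 1, because $\Gamma_n\ge(1-\alpha)^n/\epsilon$ for every $n\ge1$.

Part (1) is the standard method of selecting the best copy. Put $\xi=\epsilon-(1-\alpha)^n$. On each copy, run phase estimation [21] for $e^{i\rho}$, with accuracy $a\gamma/3$ and failure probability $\xi/(2n)$. Output the copy with the largest estimate.

Phase estimation preserves the eigenspaces of $\rho$, so we may analyze it as acting on $n$ independently sampled eigenvalues. At least one of them equals $\lambda_1$, except with probability at most $(1-\alpha)^n$. If this happens and all the estimates are accurate, the selected copy lies in the dominant eigenspace.

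A block-encoding implements $e^{i\rho t}$ to error $\xi'$ with $O(|t|+\log(1/\xi'))$ calls [20]. Making the total simulation error at most $\xi/2$ gives the stated cost. $\square$

*Trading copies for calls.*—For small $\alpha$, the threshold is at about $\log(1/\epsilon)/\alpha$ copies. For $\epsilon\le\alpha$, FSPA makes order $\log(1/\epsilon)/\gamma$ calls. The next theorem limits what can be gained with $s$ times the threshold number of copies, even at arbitrarily small success probability.

**Theorem 5 (Copy–Call Trade-off).** *There is an absolute constant $c>0$ with the following property. Let $\alpha\le\frac18$, $\epsilon\le\frac1{16}$, $L=\log(1/\epsilon)$ and $1\le s\le1/(176\sqrt\gamma)$. Suppose an $(n,T)$-protocol with $T\ge1$ and $n\le sL/\alpha$ is valid on $[\frac12,1]$ in dimension $d\ge2000\,sT^2\epsilon^{-17}$. Then*
$$
T\ge\frac{c\,L}{s\,\gamma\log(1/\gamma)} .
$$

*Proof.* Put $D=2T$. We may assume $T\le L/\gamma$, since otherwise the conclusion holds with $c=1$. We use Chebyshev's growth bound [19]: a polynomial of degree $D$ bounded by $H$ on $[-1,1]$ is bounded by $H(2|x|)^D$ at real $|x|\ge1$.

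*Step 1: a magnitude at which $M$ grows slowly.* Applied to $F_1$ on $[0,\frac12]$, the growth bound gives $M(1)\le6^DM(\frac12)$. Let $t$ maximize $M(x)e^{-8Dx}$ on $[\frac12,1]$. Then $e^{8D(t-1/2)}\le6^D$, so $t\le\frac34$. Moreover,
$$
M(x)\le M(t)\,e^{8D(x-t)}\qquad(t\le x\le1).\tag{7}
$$
Put $h=t/r\le1$ and $y_0=h-t\le\gamma$. Then (7) gives $M(h)\le e^{16L}M(t)$.

*Step 2: the response to a planted eigenvalue.* Let $\nu$ be a probability measure on $[0,t]$, to be chosen in Step 3. Let $(\lambda,w)$ attain $M(t)$, and put $N=240sL$. We form a random input $(\lambda',w')$ as follows.

- Put each coordinate in a set $S$ independently with probability $\beta=N/d$.
- Independently draw $X_1,\dots,X_d$ from $\frac12\delta_h+\frac12\nu$. Set $\lambda_i'=X_i$ for $i\in S$, and $\lambda_i'=\lambda_i$ otherwise.
- Let $w'=(1-4\alpha)w+4\alpha\,\mathrm{unif}(S)$, or $w'=w$ if $S$ is empty.

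Write $\bar A=\mathbb EA(\lambda',w')$. Apply Proposition 1(2), and then Proposition 2 for each fixed $X$. This gives
$$
\bar A\ge(1-4\alpha)^n\big(M(t)-\beta D^2M(h)\big)\ge\tfrac12e^{-8sL}M(t).\tag{8}
$$
The last inequality uses $1-4\alpha\ge e^{-8\alpha}$ and $\beta D^2e^{16L}\le\frac12$, which follows from the hypothesis on $d$.

Let $S_h=\{i\in S:X_i=h\}$. The input is admissible whenever $S\ne\emptyset$ and $|S_h|\ge|S|/4$. By Hoeffding's inequality, this fails with probability at most $\mathbb Ee^{-|S|/8}\le e^{-N/9}$. By (8), $e^{-N/9}M(h)\le\epsilon\bar A$. Therefore
$$
\mathbb E\operatorname{tr}[(I-\Pi_{S_h})\Lambda(\lambda',w')]\le2\epsilon\bar A.\tag{9}
$$

Define
$$
R(x)=\sum_i\mathbb E\big[\mathbf 1_{i\in S}\,\langle i|\Lambda(\lambda',w')|i\rangle\big]_{X_i:=x},
$$
where the $i$th term is computed with $X_i$ set equal to $x$. Since $w'$ does not depend on $X$, the function $R$ is a polynomial of degree at most $D$. Since $\mathbb E|S|=N$, we have $0\le R(x)\le N\,M(\max(x,h))$ on $[0,1]$.

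The expected output weight on $S_h$ is $\frac12R(h)$. The expected output weight on $S\setminus S_h$ is $\frac12\int R\,d\nu$. So (9) implies $R(h)\ge\bar A$ and $\int R\,d\nu\le4\epsilon\bar A$.

Put $Q=R/R(h)$. Using (7), (8) and $2N\le e^{3sL}$, we obtain
$$
Q(h)=1,\qquad\int Q\,d\nu\le4\epsilon,\qquad0\le Q(x)\le e^{11sL+8D(\max(x,h)-t)}\quad(0\le x\le1).\tag{10}
$$

*Step 3: harmonic measure.* Put $W=(176s)^2\gamma\le1$. On the two rays $y\le0$ and $y\ge W$, define
$$
d\omega(y)=\frac{\sqrt{y_0(W-y_0)}}{\pi\,|y-y_0|\sqrt{y(y-W)}}\,dy .
$$
The substitution $\xi=1/(y-y_0)$ maps $\omega$ to the arcsine law on $[-1/y_0,\,1/(W-y_0)]$. For that law, $\int\log|\xi-\zeta|$ is minimal at every point $\zeta$ of the interval, in particular at $\zeta=0$. For complex $z\ne y_0$,
$$\frac{y-z}{y_0-z}=\frac{\xi-(z-y_0)^{-1}}{\xi}.$$
Hence $\log|y_0-z|\le\int\log|y-z|\,d\omega(y)$. Summing over the roots of $y\mapsto Q(t+y)$ gives
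$$
0=\log Q(h)\le\int\log|Q(t+y)|\,d\omega(y).\tag{11}
$$

Choose $\nu$ to be the restriction of $\omega$ to $[-t,0]$, normalized and translated by $t$. This choice does not depend on $Q$.

Let $B=(-\infty,-t)\cup[W,\infty)$. The right ray has mass $\frac2\pi\arcsin\sqrt{y_0/W}\le\sqrt{\gamma/W}$. For $y<0$, the density is at most $\sqrt{\gamma W}/(\pi y^2)$, so the left part of $B$ has mass at most $\sqrt{\gamma W}\le\sqrt{\gamma/W}$. Thus $\omega(B)\le1/(88s)$. In particular, $\omega([-t,0])\ge\frac12$. Jensen's inequality and (10) now give
$$
\int_{[-t,0]}\log Q(t+y)\,d\omega\le\tfrac12\log(4\epsilon)\le-L/4 .
$$

On $B$, we claim that
$$
\log|Q(t+y)|\le11sL+22D\log(1+|y|).
$$
If $t+y\in[0,1]$, this follows from (10). Otherwise $|y|\ge\frac14$. The growth bound then gives $|Q(t+y)|\le e^{11sL+4D}(1+4|y|)^D$, which implies the claim.

For $y\ge W$, the density of $\omega$ is at most $\sqrt{\gamma W}/(y\sqrt{y(y-W)})$. Splitting the right ray at $2W$, and using the bound above for $y<0$, we find
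$$
\int_B\log(1+|y|)\,d\omega=O\big(\sqrt{\gamma W}\log(2/W)\big)=O\big(s\gamma\log(1/\gamma)\big).
$$

Substituting these estimates into (11) gives
$$0\le-\frac L4+\frac L8+O\big(Ds\gamma\log(1/\gamma)\big),$$
which proves the theorem. $\square$

*Remark.* In particular, reaching the Chebyshev count $O(L/\sqrt\gamma)$ without knowing $\lambda_1$ requires $\Omega\big(L/(\alpha\sqrt\gamma\log(1/\gamma))\big)$ copies. Theorem 5 uses validity on degenerate dominant eigenspaces, which is part of the task in Ref. [2]. The lower bounds in Theorems 1–4 need validity only for a simple top eigenvalue.

## 6. Numerical Illustrations

The following numbers are evaluations of the formulas above in the limit $d\to\infty$. They are not simulations.

*Success probability.*—Take $\alpha=0.1$, $\epsilon=0.01$ and $r=0.99$. Then $\Gamma=891$, and the optimal magnitude-invariant protocol makes exactly 338 calls. Table 1 shows the copy threshold for protocols valid on $[\frac12,1]$, evaluated at $\lambda_1=\frac12$.

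**Table 1.** Upper bounds on the worst-case success probability. The last entry is attained.

| Copies $n$ | 1 | 30 | 40 | 43 | 44 |
|---|---|---|---|---|---|
| Probability | $3\times10^{-201}$ | $3\times10^{-43}$ | $3\times10^{-12}$ | $7\times10^{-3}$ | $1$ |

*Partial knowledge of the magnitude.*—Table 2 evaluates the arcsine law. Knowing $\lambda_1$ within a factor of two saves asymptotically half of the calls.

**Table 2.** Number of calls as a fraction of FSPA's, as $r\to1$.

| $b/a$ | 1.1 | 4/3 | 2 | 4 | 100 |
|---|---|---|---|---|---|
| Optimal (Interval-FSPA) | 0.195 | 1/3 | 1/2 | 2/3 | 0.936 |
| Chebyshev filter | 0.302 | 0.500 | 0.707 | 0.866 | 0.995 |

## 7. Conclusion

The optimality claimed for FSPA holds, in an exact form, once magnitude invariance and a single copy of the warm start are made hypotheses. In high dimension, $\lceil k_*\rceil$ calls are necessary and sufficient. The same argument shows that FSPA's exponentially small success probability is forced. Knowledge of the magnitude reduces the number of calls according to an arcsine law, and joint processing of copies removes the exponential loss at the threshold $(1-\alpha)^n=\epsilon$.

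Several directions are not settled here. First, Theorem 5 is a lower bound, and we have not shown that it is attained. Second, we have not determined the exact success exponent for $n\ge2$ copies below the threshold. Third, our success bounds stop at order $\sqrt d$ calls, while unguided search takes order $\sqrt d/\gamma$. Finally, a warm start supplied by an invertible preparation circuit is a stronger resource than copies, and our results do not cover it.
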